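# The Limits of Serializability: Nearly Tight Round Bounds for Unlearning in Two-Layer Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlearning requests on a graph interfere with one another when they affect the same nodes. The IDEA framework (Dong et al., KDD 2024) avoids this by serializing them, in the worst case one request at a time. We ask how many rounds are needed when the requests in a round must affect pairwise disjoint sets of nodes, so that their updates can be computed separately and added. For two-layer Graph Neural Networks (GNNs) on $n$-node graphs of fixed degeneracy $d\ge 502$, we show that $r$ requests need $\min\{r,\ n^{3/5}/(\log n)^{1/10}\}$ rounds in the worst case, up to a factor $O((\log\log n)^3)$. The lower bound holds for each request type alone. The upper bound holds for every fixed $d$ and may remove unrequested nodes temporarily. Both come from determining the maximum 4-vertex-ranking number of such graphs to the same precision. The previous bounds for that number were $\Omega(n^{1/3})$ and $O(n^{3/5}\log n)$.

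## 1 Introduction

GNNs are trained on data about people, who may later withdraw a node, an edge, or some attributes. Certified graph unlearning serves such requests without retraining [4, 10]. IDEA [5] covers all of these request types with one influence update, computed from the nodes whose losses change.

When two requests affect the same node, their updates need not add up. Proposition 2 of [5], on *serializability*, therefore splits a mixture of requests into sets that are served in turn. Its statement separates only the four request types, for which four sets suffice. Its proof goes further and avoids overlap between individual requests by serving them one at a time. We study this finer requirement, since it is what allows updates to be computed in isolation, for example on different machines. The proof in [5] spends $r$ rounds on $r$ requests. We ask how far this can be improved on sparse graphs for two-layer GNNs, the depth used there for GCN and GIN.

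The question raises three challenges. *(i) Conflicts change over time.* A scheduler may delete some nodes only to separate others, so this is not a static coloring problem. *(ii) Some deletions are unexpectedly fast.* Nodes with two neighbors behave like edges, and dense sets of edges can be covered by few induced matchings [1]. A lower bound must survive such shortcuts. *(iii) The shortcuts cannot be removed.* They give a real gain, which a matching upper bound must obtain in every sparse graph.

**Our Contributions.** Let $f(n)=n^{3/5}/(\ln n)^{1/10}$. **(1) Problem Formulation.** We show that conflict-free scheduling is governed by 4-vertex ranking. **(2) Lower Bound.** We construct graphs of degeneracy at most 502 with $\Theta(f(n))$ requests for which serving one request at a time is optimal up to a constant factor. **(3) Upper Bound.** We show that $O(f(n)(\log\log n)^3)$ rounds serve any number of requests on any graph of fixed degeneracy.

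## 2 Preliminaries

### 2.1 Notations

Let $\mathcal G$ be an attributed graph with $n$ nodes, all of them training nodes. Let $\mathcal G\ominus\Delta\mathcal G$ be the graph after the requests $\Delta\mathcal G$ are served. A graph is *$d$-degenerate* if every subgraph has a node of degree at most $d$.

We assume that the loss $\mathscr L(\theta,v,\mathcal H)$ of node $v$ in a graph $\mathcal H$ depends only on the attributed subgraph induced by the nodes within two hops of $v$. This holds for two layers of sum, mean, max or attention aggregation. Symmetric normalization also reads degrees at the boundary, so only our lower bound applies to it.

Let $\theta^*$ be the trained parameter and $\mathbf H$ the Hessian of the training objective there. With $\mathbf g(\mathcal H)=\sum_{v\in\mathcal H}\nabla\mathscr L(\theta^*,v,\mathcal H)$, the one-shot update of IDEA is
$$\bar\theta=\theta^*-\tfrac1n\mathbf H^{-1}\big(\mathbf g(\mathcal G\ominus\Delta\mathcal G)-\mathbf g(\mathcal G)\big).\tag{1}$$

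### 2.2 Problem Statement

**Definition 1. Conflict-Free Schedule.** A *round* turns a graph $\mathcal H$ into a graph $\mathcal H'$. It has a set $C$ of *centers* such that $\mathcal H-C=\mathcal H'-C$ as attributed graphs. It is *conflict-free* if distinct centers are at distance more than 4 in $\mathcal H\cup\mathcal H'$. A *schedule* is a sequence of conflict-free rounds leading from $\mathcal G$ to $\mathcal G\ominus\Delta\mathcal G$.

A center may change its attributes, its edges and its presence. It need not be named in any request.

**Problem 1. Round Complexity of Serialization.** Determine $T_d(n,r)$, the largest length of a shortest schedule over all $d$-degenerate graphs with $n$ nodes and all sets of at most $r$ requests.

## 3 Unlearning Request Instantiations

**Node Unlearning Request.** One node is deleted with its edges. That node must be a center in some round.

**Edge Unlearning Request.** One edge is deleted. At least one endpoint must be a center in some round.

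**Attribute Unlearning Request.** All or some of the attributes of one node are set to zero. If this changes them, the node must be a center in some round.

Each request can be served in one round, so $T_d(n,r)\le r$.

## 4 Methodology

We first justify the disjointness requirement and reduce scheduling to a graph problem. We then give the two bounds. All proofs are in Appendix A.

### 4.1 From Schedules to Rankings

For a center $v$ of a round, let $\mathcal H^v$ be $\mathcal H$ with only the changes at $v$ applied.

**Proposition 1. Superposition of Updates.**

(a) In a conflict-free round, $\mathbf g(\mathcal H')-\mathbf g(\mathcal H)=\sum_{v\in C}(\mathbf g(\mathcal H^v)-\mathbf g(\mathcal H))$.

(b) For any two nodes at distance at most 4, there are attributes and a two-layer GNN with a bounded, Lipschitz, strongly convex loss with the following property. Update (1) unlearns the attributes of both nodes exactly, but the sum of their two separate updates does not.

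By (a), the separately computed differences along a schedule telescope to (1). A schedule therefore adds no approximation error, and we measure it by its length. By (b), the distance condition cannot be relaxed for general GNNs.

**Definition 2. Elimination Sequence.** Disjoint node sets $C_1,\dots,C_t$ form an *elimination sequence* if, for every $i$, distinct nodes of $C_i$ are at distance more than 4 in $\mathcal G-(C_1\cup\dots\cup C_{i-1})$. We say that round $i$ *removes* $C_i$. The least length of a sequence that removes all nodes is $\chi_4(\mathcal G)$.

This is the 4-vertex-ranking number of [3, 7, 8], with higher ranks removed first.

**Lemma 1. Equivalence of Schedules and Eliminations.** Every set of requests has a schedule of length at most $2\chi_4(\mathcal G)$. Conversely, every schedule yields an elimination sequence of the same length that removes all its centers.

### 4.2 Lower Bound

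**Theorem 1. Slow Graphs.** For all large $n$, there is a graph with at most $n$ nodes and an independent set $U$ of even size $\Theta(f(n))$ with the following properties. Every node outside $U$ has degree at most 502. Every elimination sequence that removes at least half of $U$ has more than $|U|/4$ rounds.

The nodes of $U$ are hubs, joined by many low-degree connectors. Each connector also has random extra neighbors, called anchors, which obstruct the shortcuts of challenge (ii). Removing hubs quickly requires removing many connectors, and the anchors make that slow.

### 4.3 Upper Bound

**Theorem 2. Fast Elimination.** For fixed $d$, every $d$-degenerate graph with $n$ nodes satisfies $\chi_4=O(f(n)(\log\log n)^3)$.

The proof first deletes a few random hubs, which strips some connectors of their anchors. It then arranges for all relevant conflicts to pass through stripped connectors. These behave like edges and can be removed in large rounds using error-correcting codes.

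**Theorem 3. Round Complexity.** For fixed $d$, we have $T_d(n,r)=O(\min\{r,f(n)(\log\log n)^3\})$. For $d\ge502$, we have $T_d(n,r)=\Omega(\min\{r,f(n)\})$. The lower bound holds even if all requests have one prescribed type: node, edge, full attribute or partial attribute.

Thus, for $d\ge502$, the one-at-a-time schedule of [5] is worst-case optimal up to a constant factor when $r\le f(n)$. It is polynomially suboptimal when $r\ge n^{3/5+\epsilon}$.

## 5 Related Work

**Certified Graph Unlearning.** Chien et al. [4] and Wu et al. [10] certify updates for graph models, and Dong et al. [5] introduce the serialization studied here. Shang et al. [9] analyze how errors accumulate under sequential second-order updates. These works bound errors, whereas we bound rounds.

**Vertex Ranking.** Karpas et al. [8] introduced $\ell$-vertex ranking and proved an $\Omega(n^{1/3})$ lower bound for 2-degenerate graphs. The closest work is by Iacono et al. [7]. They proved $O(n^{3/5}\log n)$ for $\ell\in\{4,5\}$ and suspected their bounds to be tight up to the logarithm for every $\ell$. Theorem 1 confirms their exponent for $\ell\in\{4,5\}$ and $d\ge502$, since a 5-ranking is also a 4-ranking. Theorem 2 shows that the true order for $\ell=4$ is $o(n^{3/5})$. From [7] we borrow the counting of paths by an orientation, and the plan of coloring at random and then cutting the violating paths.

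**Induced Matchings and Random Coloring.** The code construction in Lemma 4 is that of Alon et al. [1, Section 2.2], applied here to random labels. Ordered induced matchings were studied by Behnezhad and Ghafari [2]. Lemma 3 adapts the greedy coloring of random graphs by Grimmett and McDiarmid [6].

## 6 Conclusion

For two-layer GNNs on graphs of fixed degeneracy at least 502, we determined the round complexity of conflict-free serialization up to a factor $O((\log\log n)^3)$. The results are asymptotic, have very large constants, and count rounds rather than total work. Two questions remain: whether the remaining factor can be removed, and what the answer is for small degeneracy.

## A Proofs

### A.1 Proof of Proposition 1

(a) The two-hop ball of a node $x$ in $\mathcal H\cup\mathcal H'$ contains at most one center. If it contains none, $x$ contributes zero to every difference. If it contains $v$, then $x$ contributes equally to $\mathbf g(\mathcal H')-\mathbf g(\mathcal H)$ and to $\mathbf g(\mathcal H^v)-\mathbf g(\mathcal H)$, and zero to the other differences. Sum over $x$.

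(b) Give the two nodes attribute 1 and all others attribute 0. Let $z_x$ be the largest attribute within two hops of $x$, and use the loss $\frac12(\theta-z_x)^2$ on $[0,1]$. The minimizer is the mean of the $z_x$, so (1) returns the retrained value 0. The sum of the separate updates returns the fraction of nodes that lie in both two-hop balls, which is positive. ∎

### A.2 Proof of Lemma 1

Delete all nodes along a shortest elimination sequence. Then build $\mathcal G\ominus\Delta\mathcal G$ by inserting its nodes in the reverse order of the rounds. Both rounds that handle $C_i$ take place inside $\mathcal G-(C_1\cup\dots\cup C_{i-1})$, so they are conflict-free.

Conversely, let $C_i$ consist of the nodes that are centers for the first time in round $i$. The subgraph $\mathcal G-(C_1\cup\dots\cup C_{i-1})$ is untouched before that round. Hence the $C_i$ form an elimination sequence. ∎

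### A.3 Proof of Theorem 1

**Construction.** Let $B$ be a large square divisible by 8, and put $\beta=4^{-500}$. Let $\mu$ be the least even integer with $\mu^2\ge 32\beta^{-1}\ln B$. The set $U$ consists of $N=\mu B^{3/2}$ *hubs*, divided into *clusters* of size $B$. There are two kinds of *connectors*, each adjacent to two hubs called its *ports*.

- Each pair of hubs in one cluster has $\mu$ *internal* connectors. Their *home* is that cluster.
- Each pair of hubs independently has one *bridge* with probability $p=17\beta^{-1}B^{-1/2}$. Its home is a uniformly random cluster.

Each connector is also adjacent to 500 *anchors*, drawn independently and uniformly from its home. With high probability there are at most $pN^2$ bridges, and hence $O(\mu^2B^{5/2})\le B^3$ nodes. Taking the largest $B$ for which this bound is at most $n$ gives $N=\Theta(f(n))$.

For $Y\subseteq U$ with $|Y|=N/2$, put $Z=U\setminus Y$. A cluster is *good* if at least a quarter of it lies in $Z$. At least a third of the clusters are good. A connector is *useful* if its home is good and all its anchors lie in $Z$. Given a good home, this has probability at least $\beta$.

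We prove that three properties hold with probability $1-o(1)$.

**Property 1.** *For every $Y$ and every $N/8$ disjoint pairs $\{u,v\}$ in $Y$, there are at least $N^2/B$ paths $u,w,z,w',v$ with $z\in Z$ and with $w,w'$ useful bridges, no two of which share a bridge.*

For each pair and each $z\in Z$, consider the event that $\{u,z\}$ and $\{v,z\}$ both have useful bridges. These $N^2/16$ events concern disjoint sets of port pairs, so they are independent. Each has probability at least $(p\beta/3)^2$, so the expected count is at least $2N^2/B$. By the Chernoff bound, failure has probability at most $e^{-N^2/(4B)}$. This beats the at most $2^NN^{N/4}$ choices of $Y$ and the pairs.

For the other two properties, fix a cluster and its intersection $Z_0$ with $Z$, where $|Z_0|\ge B/4$. There are at most $N2^B$ such choices, and $Z_0$ determines which connectors with this home are useful.

A pair in $Z_0$ is *bare* if none of its internal connectors is useful. Pairs are bare independently, each with probability at most $e^{-\beta\mu}$. Let $s=\mu/2$. A *patch* is a set of $\binom s2$ bare pairs on at most $2s$ hubs.

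**Property 2.** *There is a set of at most $Bs^2$ pairs, called exceptional, that meets every patch.*

The expected number of patches is at most $B^{2s}2^{2s^2}e^{-\beta\mu\binom s2}\le1/B$. So $B$ pairwise disjoint patches exist with probability at most $B^{-B}$, which beats $N2^B$. Take the union of a maximal disjoint family, chosen as a function of the bare pairs.

Now let $X$ be any list of $N$ distinct useful connectors with this home. Group its first $N/2$ entries into $N/4$ consecutive *couples*. Let $F$ be the graph on $Z_0$ whose edges are the exceptional pairs and the port pairs of the internal connectors in $X$.

**Property 3.** *For every such $X$, there are at least $N/8$ distinct pairs of distinct hubs, called accepted, with two features. Each consists of one anchor from each member of some couple. No two of them are completely joined in $F$.*

Condition on the ports, the homes, and which connectors are useful, and fix $X$. Then $F$ is fixed, while the anchors of the connectors in $X$ are independent and uniform in $Z_0$. The graph $F$ has $B^{3/2+o(1)}$ edges. Obtain $F'$ by deleting its at most $B^{0.95+o(1)}$ vertices of degree above $B^{0.55}$.

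Process the couples in order. A couple offers 500 independent candidate pairs, the $i$-th consisting of the $i$-th anchors of its two members. Accept the first candidate that meets all of the following conditions.

1. It consists of two distinct vertices of $F'$.
2. It has at most $B^{0.2}$ common neighbors in $F'$.
3. It was not accepted before, and it does not lie in the common $F'$-neighborhood of an earlier accepted pair.

Condition 1 excludes at most $B^{1.95+o(1)}$ pairs. Condition 2 excludes at most $B\cdot B^{1.1}/B^{0.2}=B^{1.9}$, by counting paths of length two. Condition 3 excludes at most $N(1+B^{0.4})=B^{1.9+o(1)}$.

Given the past, a couple therefore fails to supply a pair with probability at most $(B^{-0.05+o(1)})^{500}=B^{-25+o(1)}$. At least $N/8$ couples fail with probability at most $2^{N/4}B^{-(25-o(1))N/8}$. This beats the at most $B^{3N}$ lists and the $N2^B$ choices of $Z_0$.

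**The contradiction.** Fix a graph with all three properties. Suppose an elimination sequence of at most $N/4$ rounds removes $N/2$ hubs. Let $Y$ be the first $N/2$ removed hubs, breaking ties arbitrarily, and stop after the round that completes $Y$. Every hub of $Z$ is present at the start of every round.

The set $Y$ contains $(N/2-N/4)/2=N/8$ disjoint pairs, each removed within a single round. Every path of Property 1 must lose a bridge. So at least $N^2/B$ useful connectors are removed, and at least $N$ of them share a home.

Let $X$ be the first $N$ removed useful connectors with that home, and let $j$ be the last round that meets $X$. Since $(N-N/4)/2\ge N/4$, we can list $X$ so that each couple is removed within a single round.

Consider an accepted pair. All $\mu$ of its internal connectors are removed before its couple is, since otherwise the couple would be at distance at most 4. This accounts for at least $\mu N/8$ connectors. So some round $i<j$ removes at least $s$ of them. Their port pairs $e_1,\dots,e_s$ are accepted pairs. They are disjoint, because connectors that share a hub of $Z$ are at distance 2.

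Take a pair of hubs with one end in $e_a$ and the other in $e_b$, where $a\ne b$. All its internal connectors are removed before round $i$, again by the distance condition. If one of them is useful, it belongs to $X$. So the pair is bare or is an edge of $F$.

By Property 3, at least one of the four pairs between $e_a$ and $e_b$ is not in $F$. That pair is bare and not exceptional. Choosing one for each $\{a,b\}$ gives a patch with no exceptional pair, contradicting Property 2. ∎

### A.4 Proof of Theorem 2

Constants may depend on $d$, the number $n$ is large, and we omit roundings. Put
$$L=\ln n,\quad q=n^{1/5},\quad N=f(n),\quad \Delta=n/N,\quad D=\Delta^2/N,$$
$$K=L^{10},\quad\gamma=10^{-3},\quad\tau=q^\gamma,\quad\Lambda=\tau^3.$$
Up to powers of $L$, we have $N=q^3$, $\Delta=q^2$ and $D=q$. We will often use the identity $\Delta D=N\sqrt L$.

The *cost* of a node set is the least length of an elimination sequence of the current graph that removes at least that set. Cost is at most size, and it never increases when nodes are deleted. Sequences can also be concatenated. So we may delete any set first and add its cost to the total.

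**Preparation.** Orient the edges so that every node has at most $d$ out-neighbors, its *parents*. Its in-neighbors are its *children*. Delete every node at which more than $\Delta$ directed paths of length 1 to 4 end. There are $O(n)$ such paths, so this costs $O(N)$.

The following notions refer to the resulting graph and are never updated.

- A *hub* has at least $\Delta/K$ children. A *light* node has at most $K$ children.
- Two hubs are *close* if they have more than $\Delta/\Lambda$ common children. They are *crowded* if they have more than $K$.

There are at most $dNK$ hubs. A hub is close to itself and to at most $d\Lambda$ hubs, and it is crowded with at most $d\Delta/K$ hubs. Every node has at most $\Delta/K$ children that are not light.

Each step of a path goes up to a parent or down to a child. A path of length at most 4 is *minor* if, read from a suitable end, it has at most one maximal run of down steps. Each node is that end of $O(\Delta)$ minor paths. Every other path of length at most 4 is an *M-path* (up, down, up, down) or a *W-path* (down, up, down, up). Each node has $O(\Delta^2)$ nodes within distance 4.

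**Lemma 2. Small Sets.** *If $|X|\le N^2/\Delta$ and the nodes of $X$ have at most $NDK$ children in total, then $X$ has cost $O(N)$. This covers every set of at most $N^2/\Delta$ light nodes.*

*Proof.* Delete three sets, each of size $O(N)$: the nodes of $X$ with more than $DK$ children, the nodes with more than $DK$ children that have a parent in $X$, and the nodes with more than $N/\Delta$ children in $X$.

A node of $X$ now starts $O(N)$ M-paths and $O(D^2K^2)=O(N)$ W-paths that end in $X$. Including minor paths, the graph of pairs in $X$ at distance at most 4 has an orientation with out-degree $O(N)$. Color it properly with $O(N)$ colors and remove one color per round. ∎

**Soft paths.** Let $T$ be a set of at most $NQ$ light nodes, called *items*. We always begin by deleting the at most $dN$ nodes with more than $Q$ children in $T$.

An M-path $w,h,c,h',w'$ between items is *soft* if its *middle* $c$ is light and $h,h'$ are hubs that are not crowded. Its *killers* are the hub parents of $c$ that are close to neither $h$ nor $h'$. A pair of items is *hard* if some path of length at most 4 between them is not soft. Counting step by step gives two facts.

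- **(S1)** An item starts at most $d^2\Delta Q$ soft paths, and at most $d^2\Delta Q/\Lambda$ of these have a given killer. In total, at most $d^2\Delta Q^2$ soft paths have a given killer.
- **(S2)** There are $O(\Delta K+\Delta Q/K)\,|T|$ hard pairs.

In (S2), minor paths and W-paths contribute $O(\Delta K)$ pairs per item. Each of the three ways in which an M-path can fail to be soft contributes $O(\Delta Q/K)$ pairs per item. When a parent is not a hub, we count from its end of the path.

A *$\nu$-bucketing* is a random assignment of some items to $\nu$ buckets, together with a symmetric *twin* relation, such that:

- each item is unassigned with probability at most $1/K$;
- any $j\le4$ distinct items share a bucket with probability at most $(2/\nu)^{j-1}$;
- two given items are twins in one bucket with probability at most $1/(\nu K)$.

A uniformly random assignment with no twins is an example. Let $t=CN\ln L$ for a large constant $C$.

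**Lemma 3. Coloring Through Killers.** *Let $D\le Q\le D\sqrt L$ and $R=400d^2\Delta Q/t$. With probability at least 0.9 over a $(t/\tau)$-bucketing, there are a set $Y$ of at most $2dN$ hubs and a $t$-coloring of at least half of $T$ with the following properties. Call a path of length at most 4 monochromatic if its ends are items of the same color.*

1. *Every monochromatic path is soft, has all its killers in $Y$, and joins non-twins in one bucket.*
2. *There are at most $R|T|$ monochromatic paths, and each item is an end of at most $L\tau$ of them.*

*Proof.* Put $p=2\tau/t$, so that $\Delta Qp\le L\tau$. Discard an item $w$ in each of four cases.

(a) It is unassigned. This has probability $o(1)$.

(b) It starts more than $R\tau/4$ soft paths to items in its bucket. By (S1) and Markov's inequality, this has probability at most $1/50$.

(c) It has more than $\tau/4$ *forbidden* partners. These are the items in its bucket that form a hard pair with it, or are twins joined to it by a soft path. By (S1) and (S2), the expected number of partners, averaged over items, is $o(\tau)$. So the expected fraction of such items is $o(1)$.

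(d) A soft path from $w$ to an item in its bucket shares a killer with a soft path between a different pair in that bucket. The two paths have either one common end or none. By (S1), this has probability
$$O(\Delta Qp)\cdot O(\Delta Qp/\Lambda+\Delta Q^2p^2)=o(1).$$

With probability at least 0.9, at least half of the items survive. Fix such an outcome. Put each hub in $Y$ independently with probability $1/K$. Give each bucket $\tau$ colors of its own, and color its surviving items one at a time.

When $w$ is reached, at least $\tau/2$ colors contain no forbidden partner and receive at most $R$ soft paths from $w$. Such a color is *available* if all killers of these paths lie in $Y$. By (d), these killers have not yet been examined in this bucket, and different colors involve disjoint sets of killers.

These colors are thus available independently, each with probability at least $K^{-dR}$. Since $R\le400d^2L/(C\ln L)$, this probability is at least $\tau^{-1/2}$ for large $C$. Give $w$ an available color. One exists except with probability $e^{-\sqrt\tau/2}$, so with high probability all surviving items are colored.

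Finally, $|Y|\le2dN$ with probability at least $1/2$. Property 2 of the lemma follows from the choice of colors and from (b). ∎

**Lemma 4. Hashing Two Roots.** *Suppose each item has an ordered pair of distinct hubs as its roots. Suppose each hub is a root of at most $q^{1.1}$ items, and each pair of hubs forms the roots of at most $q^{10\gamma}$ items. Let $q^{2.5}\le\nu\le q^3$.*

*Then there is a $\nu$-bucketing built from independent uniform labels of the hubs in $[b]^k$, where $b^k\ge\nu^{1/2}q^{-6\gamma}$ and $2^k\le q^{1.5\gamma}$. Items in one bucket share no root. If two of them are not twins, the label of each root of one agrees with the label of each root of the other in at least $0.49k$ coordinates.*

*Proof.* Let $b=2^{1000}$, and let $k$ be the largest integer with $b^{2k}\le\nu q^{-11\gamma}$. Put $S=b^k$. By the Gilbert–Varshamov bound in the form of [1, Lemma 2.9], there is a binary linear code $\mathcal C$ of length $k$ that contains the all-ones word, has distance at least $0.49k$, and has size $2^{\Omega(k)}\ge4K$.

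A codeword acts on an ordered pair of labels by swapping the coordinates in its support. The *address* of an item consists of the orbit of its label pair and a private uniform index in $[\vartheta]$, where $\vartheta=\lfloor\nu|\mathcal C|/S^2\rfloor\ge q^{11\gamma}$. The buckets are the addresses whose orbit has size $|\mathcal C|$, so there are at most $\nu$ of them. Leave an item unassigned if its orbit is smaller, or if it shares both a root and its address with another item. Twins are items with the same unordered label pair.

A smaller orbit forces the two labels to agree in $0.49k$ coordinates. Hence an item is unassigned with probability at most
$$2^kS^{-0.49}+2q^{1.1}|\mathcal C|/S+q^{10\gamma}/\vartheta\le1/K.$$
The last two terms account for items that share one root and both roots, respectively.

Items with disjoint roots have independent addresses. Each takes a given address with probability at most $|\mathcal C|/(S^2\vartheta)\le2/\nu$. Two of them are twins with equal indices with probability at most $2/(S^2\vartheta)\le1/(\nu K)$.

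Non-twins in one orbit differ by a codeword other than zero and all-ones. Its support and the complement of its support both have size at least $0.49k$. This gives the four claimed agreements. ∎

**Lemma 5. Rooted Sets.** *Let $T$ be a set of at most $ND\sqrt L$ light nodes, each with two distinct roots. Suppose each hub is a root of at most $q^{1.01}$ items, and each pair of hubs forms the roots of at most $K$ items. Suppose also that every hub parent of an item in the current graph is close to one of its roots. Then $T$ has cost $O(N\ln^2L)$.*

*Proof.* It suffices to remove half of $T$ at cost $O(t)$. After $O(\ln L)$ repetitions, Lemma 2 covers the rest.

*First stage.* Apply Lemma 4 with $\nu=t/\tau$, then Lemma 3 with $Q=D\sqrt L$, and delete $Y$. Let $T_1$ be the set of middles of monochromatic paths, so $|T_1|\le NDL^{3/2}$. Once $T_1$ is gone, the colored items can be removed in $t$ rounds. It remains to show that $T_1$ has cost $O(N)$.

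For each $c\in T_1$, fix a monochromatic path $w,h,c,h',w'$. Choose a root $\rho$ of $w$ close to $h$ and a root $\rho'$ of $w'$ close to $h'$. These are distinct, and we make them the roots of $c$. Their labels agree on some set $J$ of $\lceil0.49k\rceil$ coordinates. The *tag* of $c$ is $J$ together with these common values. The set $T_1$ has three properties.

- Every remaining hub parent of $c$ is close to a hub that is close to a root of $c$.
- Each hub is a root of at most $q^{1.01}L\tau\le q^{1.1}$ nodes of $T_1$. Each pair of hubs forms the roots of at most $K(d\Lambda)^2\le q^{10\gamma}$.
- The labels can be chosen so that at most $q^{6.55}$ pairs in $T_1$ have equal tags and are at distance at most 4.

To prove the last property, we bound the count by a quantity that does not depend on the coloring. Consider the soft paths whose ends have disjoint roots and equal addresses. Their expected number is at most $q^{4+\gamma+o(1)}$.

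Fix such a path and condition on the labels and indices of its ends. Its middle has at most $4\cdot2^k$ possible tags. A second node within distance 4 of the middle, together with two distinct roots close to its parents, can be chosen in $O(\Delta^2\Lambda^2)$ ways. Only $O(\Delta\Lambda^2)$ of these choices reuse one of the four exposed roots. Every other choice matches a given tag with probability at most $(b^k)^{-0.98}\le q^{-1.47+7\gamma}$.

The expected total is thus at most $q^{6.53+15.5\gamma+o(1)}=o(q^{6.55})$. By Markov's inequality, the property holds together with the conclusion of Lemma 3 for some outcome. Fix that outcome.

*Second stage.* Treat $T_1$ as the item set, with $Q=DL^{3/2}$, so that $\Delta Q=NL^2$. Apply Lemma 4 with fresh labels of length $k'$ and with $\nu=N/q^{0.4}$. Independently, choose a uniformly random function $\varphi$ from tags to $[q^{0.4}]$. Color each assigned item by its bucket and the $\varphi$-value of its tag. This uses at most $N$ colors.

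Let $X$ contain the unassigned items and one item from each same-colored pair of the following three kinds.

- Pairs with equal tags at distance at most 4. Their expected number is at most $2q^{6.55}/\nu=q^{3.95+o(1)}$.
- Hard pairs with different tags. By (S2), their expected number is $O(|T_1|L^{-8})$.
- Twins with different tags that are joined by a soft path. By (S1), their expected number is $O(|T_1|L^{-8})$.

Every other monochromatic path is soft and joins non-twins with different tags. Add its middle to $X$.

A node is added in this way only if there are distinct hubs $\rho,\rho'$, each within two closeness steps of one of its parents, such that two events occur. First, their fresh labels agree in $0.49k'$ coordinates. Second, two different tags, one read from the old label of $\rho$ and one from the old label of $\rho'$, have equal $\varphi$-values. The expected number of such nodes is at most
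$$O(n\Lambda^4)\cdot2^{k'}(b^{k'})^{-0.49}\cdot2^{2k}q^{-0.4}\le q^{3.963+20\gamma+o(1)}.$$

Since $N^2/\Delta=ND/\sqrt L=q^{4-o(1)}$, some outcome has $|X|\le N^2/\Delta$. All nodes of $X$ are light. Remove $X$ by Lemma 2, and then remove the rest of $T_1$ one color per round. ∎

**Lemma 6. Light Sets.** *Every set of $O(ND)$ light nodes has cost $O(N\ln^3L)$.*

*Proof.* Apply Lemma 3 with uniformly random buckets and $Q=\Theta(D)$, and delete $Y$. The monochromatic paths have at most $R|T|\le ND\sqrt L$ middles.

For each middle $c$, fix one such path $w,h,c,h',w'$ and take $h,h'$ as the roots of $c$. All killers are gone, so every remaining hub parent of $c$ is close to a root. The roots are not crowded, and each hub is a root at most $QL\tau\le q^{1.01}$ times.

Lemma 5 therefore removes the middles, and $t$ further rounds remove half of the set. Repeat $O(\ln L)$ times and finish with Lemma 2. ∎

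**Removing the hubs.** Delete the $O(N)$ nodes that have more than $K$ hubs among their children. Color the remaining hubs independently and uniformly with $N$ colors.

There are $O(N\Delta K^2)$ minor paths and M-paths between hubs. In expectation, $O(\Delta K^2)=o(N)$ of them have ends of the same color. Delete those ends.

For each W-path between hubs of the same color, put its second node in a set $P$. A node is the second node of $O(\Delta)$ W-paths, so it enters $P$ with probability $O(\Delta/N)$. Note that $n\Delta/N=ND$. Hence there is a coloring in which $O(N)$ ends are deleted, $|P|=O(ND)$, and the nodes of $P$ have $O(ND)$ children in total.

Only $O(ND/K)$ nodes of $P$ are not light, and Lemma 2 removes them. Lemma 6 removes the rest of $P$. The hubs can now be removed in $N$ rounds, one color at a time.

The remaining graph has maximum degree at most $\Delta'=\Delta/K+d$. Theorem 3 of [7] states that a $d$-degenerate graph on $n$ nodes with maximum degree at most $\Delta'$ has $\chi_4=O(\Delta'^{3/2}\log^{5/4}n)$. Since $\Delta^{3/2}=NL^{1/4}$, this is $o(N)$. The total number of rounds is $O(N\ln^3L)$. ∎

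### A.5 Proof of Theorem 3

The upper bound follows from $T_d(n,r)\le r$, Lemma 1 and Theorem 2.

The lower bound is trivial for bounded $r$. Otherwise, apply Theorem 1 with some $n'\le n$ for which $|U|\le r$ and $|U|=\Omega(\min\{r,f(n)\})$, and pad the graph with isolated nodes.

For node or attribute requests, give each node of $U$ two nonzero attributes and make one request for each such node. For edge requests, add a perfect matching on $U$ and request the deletion of its edges. The graph is 502-degenerate in both cases.

Every schedule uses at least half of $U$ as centers. By Lemma 1, it yields an elimination sequence of the same length that removes them. This sequence remains valid when the added matching is dropped. By Theorem 1, it has more than $|U|/4$ rounds. ∎
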